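# On consistency of divergence-based model selection criteria under contamination: A characterization and the exact cost of robustness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Criteria based on BHHJ divergence and its generalizations are regarded as robust because outliers have a bounded effect on their values. We ask whether a criterion can remain consistent when a fixed, unknown fraction of the data is contaminated. We consider finitely many subanalytic candidate models inside a compact, regular, analytic parametric family. We require consistency for every outlier distribution, at all contamination rates below a positive threshold that may depend on the true and outlier distributions. For regular nested candidates, the usual AIC- and BIC-type criteria fail this requirement. We prove that some selection rule meets it if and only if no contamination path leaves the adequate model immediately while staying inside the candidates. In that case a BHHJ criterion whose penalty is calibrated by the lack of fit meets it. We also determine the cost. For regular nested candidates, such a rule can resolve departures of size $\delta_n$ from clean data if and only if $n^{1/(2\kappa)}\delta_n\to\infty$. Here $\kappa$ is a rational number given by orders of contact between mixture lines and the models. For two-sample normal models, for the Poisson, geometric and negative binomial distributions, and for negative binomial regression with known dispersion and bounded covariates, the boundary is $n^{-1/4}$.

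**KEYWORDS** Model selection; BHHJ divergence; JHHB divergence; consistency; robustness; order of contact

## 1. Introduction

Most model selection criteria add a penalty to a measure of the farness between the data and a fitted model. AIC (Akaike 1974) and BIC (Schwarz 1978) use the log-likelihood for this measure. BIC is consistent: it selects the adequate model, that is, the simplest candidate containing the true distribution, with probability tending to one. Both criteria can be upset by a few outliers.

A standard remedy replaces the log-likelihood by BHHJ divergence (Basu et al. 1998) or by another member of the JHHB family (Jones et al. 2001), such as gamma divergence (Fujisawa and Eguchi 2008). Mattheou, Lee, and Karagrigoriou (2009) obtained an AIC-type criterion in this way, and Kurata and Hamada (2020) a BIC-type one. Kurata (2022) compared such criteria under the contaminated distribution $(1-r)G+r\Upsilon$ of Huber (1964). For fixed $G$ and $\Upsilon$, he gave conditions under which the first two Taylor coefficients of a criterion in $r$ are finite. In that theory, consistency concerns the selected model when $r=0$, and robustness concerns the value of the criterion when $r>0$.

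Other results treat the selected model under contamination. Eguchi and Masuda (2026) proved consistency of robust BIC-type criteria for volatility models disturbed by finite-activity jumps. Miller and Dunson (2019), Li and Huggins (2024), and Li et al. (2026) allow for misspecification through a tolerance chosen by the user. Baraud and Birgé (2018) bound the risk of the estimator after selection. On the negative side, overlapping contamination neighborhoods limit what can be achieved uniformly in $\Upsilon$ (Chen, Gao, and Ren 2016), and ignorance of $r$ greatly lengthens uniformly valid confidence intervals (Luo and Gao 2024).

In this paper, we keep Kurata's setting of a fixed but arbitrary pair $(G,\Upsilon)$ and ask for both properties at once. We call a rule *robustly consistent* if, for each pair, it is consistent at all sufficiently small contamination rates. The rule is given no bound on $r$, no information on $\Upsilon$, and no minimal effect size. For finitely many candidates in a compact analytic family satisfying the conditions of Section 2, we prove the following.

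1. For regular nested candidates, a JHHB criterion with a penalty of order $o_P(n)$ misses the adequate model with probability tending to one. This happens for every $\Upsilon$ outside a hyperplane and every small $r>0$ (Theorem 1).
2. A robustly consistent rule exists if and only if no line $r\mapsto(1-r)G+r\Upsilon$ leaves the adequate model immediately while staying inside the candidates. An explicit criterion then succeeds (Theorem 2).
3. For regular nested candidates admitting such a rule, its best possible resolution on clean data is determined by the rate $n^{-1/(2\kappa)}$, for a geometric exponent $\kappa\ge1$ (Theorem 3).
4. No estimator has the corresponding consistency property (Theorem 4).

The idea is that contamination moves a distribution along a straight line, whereas parametric families are usually curved. Outliers that favor a larger model therefore also produce a lack of fit of that model, and this can be used to set the penalty. Scaling a penalty by a lack-of-fit statistic is familiar from the quasi-likelihood adjustment of AIC (Lebreton et al. 1992). The curvature involved is the mixture curvature of information geometry (Amari and Nagaoka 2000), and pointwise consistency without contamination was studied by Dembo and Peres (1994). To our knowledge, the characterization and the exponent are new.

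The rest of the paper runs as follows. Section 2 describes the divergences and the models, and Section 3 defines the criteria. Section 4 states the theorems and extends them to a non-homogeneous setting. Section 5 computes $\kappa$, in particular for the three types of selection problems in Kurata (2022). Section 6 concludes. Proofs of the results in Section 4 are in the supplemental material at the end.

## 2. Divergence measures and candidate models

We observe $K$ independent groups of i.i.d. observations in a Borel set $\mathcal Y\subset\mathbb R^d$. Group $k$ has size $n_k$, and $n_k/n\to q_k>0$ with $n=\sum_kn_k$. Let $\hat G=(\hat G_1,\dots,\hat G_K)$ be the empirical distributions. For a tuple $P=(P_1,\dots,P_K)$ of finite signed measures, $\|P\|$ is the sum of their total variation norms.

The candidates lie in a family $F^\theta=(F_1^\theta,\dots,F_K^\theta)$, $\theta\in\Theta$, with positive densities $f_k(y\mid\theta)$ with respect to a $\sigma$-finite measure $\nu$. The set $\Theta\subset\mathbb R^p$, $p\ge1$, is compact, convex and semialgebraic, and has interior points.

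### 2.1. BHHJ and JHHB divergence families

Fix $\alpha>0$ and $\varphi\ge0$. Put $\Phi(t)=t^\varphi/\varphi$ if $\varphi>0$, and $\Phi(t)=\log t$ if $\varphi=0$. JHHB divergence is

$$D_{\alpha,\varphi}(g;f)=\Phi\Big(\int f^{1+\alpha}d\nu\Big)-\frac{1+\alpha}{\alpha}\,\Phi\Big(\int f^\alpha g\,d\nu\Big)+\frac1\alpha\,\Phi\Big(\int g^{1+\alpha}d\nu\Big).$$

The cases $\varphi=1$ and $\varphi=0$ are BHHJ and gamma divergence. Dropping the last term and averaging over groups gives the main term

$$\bar H(P;\theta)=\sum_{k=1}^K\frac{n_k}{n}\left[\Phi\Big(\int f_k(\cdot\mid\theta)^{1+\alpha}d\nu\Big)-\frac{1+\alpha}{\alpha}\,\Phi\Big(\int f_k(\cdot\mid\theta)^\alpha dP_k\Big)\right].\tag{1}$$

### 2.2. Candidate models and regularity conditions

The candidates are nonempty compact subanalytic sets $\Theta_1,\dots,\Theta_J\subset\Theta$. Subsets defined by finitely many polynomial equations and weak inequalities are examples. Candidate $j$ has a complexity $p_j\ge0$, usually its dimension. Put $\Theta_*=\bigcup_j\Theta_j$. We use the following conditions.

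**(A1)** The map $\theta\mapsto(f_k(\cdot\mid\theta))_k\in L^1(\nu)^K$ extends to a real-analytic map on a neighborhood of $\Theta$. It is injective on $\Theta$, and its derivative is injective at every point of $\Theta$.

**(A2)** At every $\theta\in\Theta$, every partial derivative $\partial^mf_k$ in $\theta$ satisfies $\int(\partial^mf_k)^2/f_k\,d\nu<\infty$.

**(A3)** The functions $f_k(y\mid\theta)^\alpha$ are twice continuously differentiable in $\theta$. They and their first two derivatives are bounded on $\mathcal Y\times\Theta$.

**(A4)** For each $\theta\in\Theta_*$, exactly one of the candidates containing $\theta$ has the least complexity. It is called the adequate model, and its index is $j(\theta)$.

Two of the negative results also use the following condition, which is what we mean by regular nested candidates.

**(A5)** $\Theta$ itself is a candidate. There is an interior point $\theta_0$ of $\Theta$ near which $\Theta_{j(\theta_0)}$ coincides with an affine subspace of dimension less than $p$.

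## 3. Model selection criteria based on divergence measures

Let $\hat\theta_j$ minimize $\bar H(\hat G;\theta)$ over $\Theta_j$. Kurata (2022) studied rules that minimize over $j$ a criterion of the form

$$2n\,\bar H(\hat G;\hat\theta_j)+B_j.\tag{2}$$

The choice $B_j=p_j\log n$ is his divergence-based Bayesian criterion (DBBC).

We keep the main term and change the penalty. Fix a positive probability density $w$ on $\mathbb R^d$, and define the Cramér–von Mises type norm

$$\|P\|_w^2=\sum_{k=1}^K\int P_k\big((-\infty,z]\big)^2\,w(z)\,dz .$$

This is a norm on tuples of finite signed measures, and $\|P\|_w\le\|P\|$. We measure the lack of fit of the whole list of candidates by

$$\Delta_n=n^{-1/2}+\min_{\theta\in\Theta_*}\|\hat G-F^\theta\|_w .$$

Let $\lambda\ge0$ be a measurable function with $\lambda(t)\to0$ as $t\downarrow0$, and let $0\le b_n=o(n)$. The *lack-of-fit calibrated criterion* is

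$$\mathrm{LFC}_j=2n\,\bar H(\hat G;\hat\theta_j)+p_j\max\{b_n,\ n\,\lambda(\Delta_n)\}.\tag{3}$$

It has the form (2) and requires no density estimation.

## 4. Robustness of model selection

Let $\theta_0\in\Theta_*$ and $G=F^{\theta_0}$. Let $\Upsilon=(\Upsilon_1,\dots,\Upsilon_K)$ be arbitrary distributions on $\mathcal Y$. The data are generated from

$$\Omega_r=(1-r)\,G+r\,\Upsilon .$$

A selection rule is any sequence of measurable, possibly randomized, functions $\hat\jmath$ of the data with values in $\{1,\dots,J\}$. It is *robustly consistent at* $(\theta_0,\Upsilon)$ if, for some $r_0>0$,

$$\lim_{n\to\infty}\ \sup_{0\le r\le r_0}\mathbf P_{\Omega_r}\{\hat\jmath\ne j(\theta_0)\}=0 .\tag{4}$$

It is *robustly consistent* if this holds at every pair. In general $r_0$ must be allowed to depend on $\Upsilon$; see Subsection 5.1.

### 4.1. Criteria with a penalty of smaller order than the sample size

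**Theorem 1.** *Assume (A1)–(A5), and let $\theta_0$ be as in (A5). There are bounded functions $u_1,\dots,u_K$, not all constant, with the following property. Suppose that $\sum_k\int u_k\,d(\Upsilon_k-G_k)\ne0$ and that $r>0$ is sufficiently small. Then every criterion (2) with $B_j=o_P(n)$ under $\Omega_r$ selects $j(\theta_0)$ with probability tending to zero.*

This covers DBBC for every $\alpha>0$ and $\varphi\ge0$. The cause is the familiar asymptotic bias of robust estimators under contamination (e.g., Huber 1964; Klooster and Nielsen 2025), which the larger model is able to fit.

### 4.2. Order of contact and existence of robustly consistent rules

Let $\partial_vF$ and $\partial_v^2F$ denote directional derivatives of $F^\theta$ at $\theta_0$, and let $\mathcal T=\{\partial_vF:v\in\mathbb R^p\}$. We call $\Upsilon$ *tangent* if $\Upsilon-G\in\mathcal T$. When $S$ is $\Theta_*$ or a candidate containing $\theta_0$, put

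$$e_S(r)=\min_{\theta\in S}\|\Omega_r-F^\theta\|_w .$$

**Proposition 1.** *Assume (A1) and (A2).*

*(a) Either $e_S(r)=0$ for all small $r$, in which case we set $\gamma_S=\infty$, or $e_S(r)\sim c\,r^{\gamma_S}$ with $c>0$ and a rational $\gamma_S\ge1$. Only finitely many values of $\gamma_S$ occur as $(\theta_0,\Upsilon)$ varies.*

*(b) If $\gamma_S>1$, then $\Upsilon-G=\partial_vF$, where $v=\lim_{r\downarrow0}(\theta(r)-\theta_0)/r$ for points $\theta(r)\in S$. If $\gamma_S>2$, then also $\partial_v^2F\in\mathcal T$.*

*(c) There are minimizers $\theta(r)=\theta_0+O(r)$ in the definition of $e_S(r)$ such that $\|\Omega_r-F^{\theta(r)}\|=O(r^{\gamma_S})$ if $\gamma_S<\infty$. If $1<\gamma_S<\infty$, the Hellinger distance between $\Omega_r$ and $F^{\theta(r)}$ in each group is $O(r^{\gamma_S})$ as well.*

We call $\gamma_S$ the order of contact. By (c), it does not depend on $w$. Write $\gamma_0$ for the order of contact with $\Theta_{j(\theta_0)}$ and $\gamma_*\ge\gamma_0$ for that with $\Theta_*$. With the convention $\infty/\infty=1$, define

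$$\kappa(\theta_0,\Upsilon)=\frac{\gamma_*}{\gamma_0},\qquad \kappa=\max_{\theta_0,\Upsilon}\kappa(\theta_0,\Upsilon).$$

The maximum exists by (a), and it is rational or infinite. By (b), $\kappa(\theta_0,\Upsilon)=1$ unless $\Upsilon$ is tangent.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) LFC is robustly consistent at every pair for which $\kappa(\theta_0,\Upsilon)<\infty$ and $\lambda(t)/t^{2/\kappa(\theta_0,\Upsilon)}\to\infty$ as $t\downarrow0$.*

*(ii) The following statements are equivalent.*

- *(a) Some selection rule is robustly consistent.*
- *(b) There is no pair $(\theta_0,\Upsilon)$ such that $\Omega_r\in\{F^\theta:\theta\in\Theta_*\setminus\Theta_{j(\theta_0)}\}$ for all small $r>0$.*
- *(c) $\kappa<\infty$.*
- *(d) LFC with $\lambda(t)=1/\log(\mathrm e+1/t)$ is robustly consistent.*

Statement (b) holds for every list of candidates if no three distinct members of the family are collinear. This is the case, for example, when two-component mixtures of the family are identifiable.

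If the tangent outlier distributions are set aside, DBBC can be repaired without changing it on clean data.

**Corollary 1.** *Assume (A1)–(A4), and take $b_n=\log n$ and $\lambda(t)=t^2\{\log(\mathrm e+1/t)\}^{1/2}$. Under $F^{\theta_0}$, $\theta_0\in\Theta_*$, LFC equals DBBC with probability tending to one. LFC is robustly consistent at every pair for which $\Upsilon$ is not tangent. For given $\theta_0$ and $\eta>0$, (4) holds with a single $r_0$, uniformly over all $\Upsilon$ such that $\Upsilon-G$ is at $\|\cdot\|_w$-distance at least $\eta$ from $\mathcal T$.*

### 4.3. The cost of robustness

We say that a rule has *resolution* $\delta_n>0$ if

$$\sup_{\theta\in\Theta_*}\mathbf P_{F^\theta}\{\operatorname{dist}(\theta,\Theta_{\hat\jmath})>\delta_n\}\to0 .$$

This concerns clean data only. It says that the rule does not overlook effects larger than $\delta_n$.

**Theorem 3.** *Assume (A1)–(A4) and $\kappa<\infty$.*

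*(i) If $n^{1/(2\kappa)}\delta_n\to\infty$, then LFC with $b_n=0$ and a suitable $\lambda$ is robustly consistent and has resolution $\delta_n$.*

*(ii) Suppose that $\kappa>1$ or that (A5) holds. If any selection rule is robustly consistent and has resolution $\delta_n$, then $n^{1/(2\kappa)}\delta_n\to\infty$.*

Part (ii) applies to all rules, including those based on C divergence or on tests. Every JHHB main term satisfying (A3) reaches this bound. The attainable resolution is therefore decided by the geometry of the candidates and not by the divergence.

### 4.4. Comparison with estimation

Kurata (2022) found that a divergence can be robust in estimation and not in selection. For exact consistency the comparison goes the other way.

**Theorem 4.** *Assume (A1). There is no estimator $\tilde\theta_n$ such that, for every $\theta_0\in\Theta$ and every $\Upsilon$, we have $\tilde\theta_n\to\theta_0$ in probability under $\Omega_r$ for all sufficiently small $r$.*

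### 4.5. Case of non-homogeneous setting

Suppose now that each response has its own distribution, determined by a covariate. Let $(X_i,Y_i)$ be i.i.d., where $X_i$ has an unknown distribution $Q$ and $Y_i$ given $X_i=x$ has distribution $(1-r)F_x^{\theta_0}+r\Upsilon_x$. We regard $f(y\mid x,\theta)$ as a density with respect to $Q\times\nu$, with $K=1$.

We take $\varphi=1$. To make LFC computable, we replace $Q$ by the empirical distribution $\hat Q$ of the covariates, both in the first integral of (1) and in the distribution $F^\theta$ appearing in $\Delta_n$. The main term is then the non-homogeneous BHHJ main term of Kurata (2022).

**(A6)** The map $\theta\mapsto f(\cdot\mid x,\theta)\in L^1(\nu)$ is twice continuously differentiable, with derivatives bounded uniformly in $(x,\theta)$.

**Theorem 5.** *In this setting, assume (A1)–(A4) and (A6). Then Theorems 2 and 3 and Corollary 1 hold for the modified criterion.*

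## 5. Examples

We compute $\kappa$ for the three types of problems used in the experiments of Kurata (2022), with compact parameter sets, and then give other values. By Proposition 1(b), we have $\kappa\le2$ whenever

$$\partial_v^2F\notin\mathcal T\quad\text{for every $\theta_0$ and every $v\ne0$ such that $G+\partial_vF$ is nonnegative.}\tag{5}$$

### 5.1. Selection of normal models

Let $K=2$ and $F_k^\theta=N(\mu_k,s_k)$. Both means range over one compact interval, and both variances over one compact interval in $(0,\infty)$. Model I imposes $\mu_1=\mu_2$ and $s_1=s_2$. Model II imposes only $\mu_1=\mu_2$, Model III only $s_1=s_2$, and Model IV nothing. The densities have integrable envelopes for complex parameters near $\Theta$, and their derivatives are polynomials times the density. Hence (A1)–(A5) hold.

Let $v\ne0$ with $G+\partial_vF\ge0$. Each score $\partial_vf_k/f_k$ is a polynomial of degree at most two, has mean zero, and is bounded below by $-1$. One score is nonzero, so it has degree exactly two. For that group $\partial_v^2f_k/f_k$ has degree four, and (5) follows.

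Next take an interior $\theta_0$ in Model I, with common mean $\mu$ and variance $s$. Let $\Upsilon_1=G_1$, and let $\Upsilon_2$ have density $s^{-1}(y-\mu)^2f_2(y\mid\theta_0)$. Then $\Upsilon-G=\partial_vF$ for a direction $v$ that changes only $s_2$. The curve $\theta_0+rv$ gives $\gamma_*\ge2$, and Proposition 1(b) gives $\gamma_0=1$. Thus $\kappa=2$, and the boundary for the resolution is $n^{-1/4}$.

The same degree argument gives $\kappa\le2$ for multivariate normal families and any candidates allowed in Subsection 2.2, such as Gaussian graphical models.

Finally, for $s'>s$ the density of $N(\mu,s')$ is at least $(s/s')^{1/2}$ times that of $N(\mu,s)$. So for every $r>0$ there is some $\Upsilon$ for which $\Omega_r$ lies in Model II but not in Model I. No consistent rule can therefore satisfy (4) at this $\theta_0$ with one $r_0$ for all $\Upsilon$.

### 5.2. Selection of discrete distributions

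Let $K=1$, and write the negative binomial distribution with mean $\mu$ and dispersion $a$ as

$$f(y\mid\mu,a)=\frac{\mu^y}{y!}\,(1+a\mu)^{-y-1/a}\prod_{i=0}^{y-1}(1+ia).$$

Take $\Theta=[\mu_-,\mu_+]\times[0,a_+]$ with $\mu_->0$ and $a_+>1$. The candidates are the Poisson model ($a=0$), the geometric model ($a=1$) and $\Theta$.

Each $f(y\mid\cdot)$ is holomorphic near $\Theta$. The ratio of consecutive probabilities is $\mu(1+ay)/\{(y+1)(1+a\mu)\}$, so they have a geometric envelope for complex parameters near $\Theta$. Derivatives of $\log f$ on $\Theta$ grow at most polynomially in $y$. These facts give the analyticity in (A1), and also (A2) and (A3). The first two moments determine $(\mu,a)$ smoothly, which gives the rest of (A1).

We bound $\gamma_*$ using the probability generating function $\exp L$ at the point $1+u$, where

$$L=-a^{-1}\log(1-a\mu u)=\mu u+a\mu^2u^2/2+a^2\mu^3u^3/3+\cdots .$$

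After division by $\exp L$, the measures $\partial_vF$ and $\partial_v^2F$ correspond to $\partial_vL$ and $(\partial_vL)^2+\partial_v^2L$. Let $v\ne0$.

*Case $a>0$.* Put $\rho=1/a$, $b=a\mu$, $\Lambda=\log(1-bu)$ and $U=u/(1-bu)$, and let dots denote $\partial_v$. The space $\mathcal T$ corresponds to the span of $\Lambda$ and $U$. Modulo this span,

$$(\partial_vL)^2+\partial_v^2L=\dot\rho^2\Lambda^2-2\rho\dot\rho\dot b\,\Lambda U+\rho(\rho+1)\dot b^2U^2 .$$

The functions $\Lambda,U,\Lambda^2,\Lambda U,U^2$ grow at different rates as $u\uparrow1/b$, so they are linearly independent. Hence $\partial_v^2F\notin\mathcal T$ and $\gamma_*\le2$.

*Case $a=0$.* Here $\mathcal T$ corresponds to the span of $u$ and $u^2$. Write $v=(v_\mu,v_a)$. If $v_a\ne0$, a nonzero multiple of $u^4$ appears, so $\gamma_*\le2$. If $v_a=0$, then $\partial_v^2F=(2v_\mu^2/\mu^2)\,\partial F/\partial a$. Were $\gamma_*>2$, expansion (S4) below would make the dispersion of $\theta(r)$ equal to $-r^2v_\mu^2/\mu^2+o(r^2)$. This is negative, so again $\gamma_*\le2$.

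At a Poisson distribution the score for $a$ is $\{(y-\mu)^2-y\}/2$, which is bounded below. So $\Upsilon=G+c\,\partial F/\partial a$ is a distribution for small $c>0$. It has $\gamma_*=2$ and $\gamma_0=1$. Thus $\kappa=2$.

### 5.3. Negative binomial regression model

Let the dispersion $a$ be known and let the mean be $\mu_x=\exp(x^\top\theta)$, with $\Theta$ a cube centered at zero. Assume that the covariate vector is bounded, includes an intercept and at least one other variable, and has a nonsingular second moment matrix. The candidates set all possible subsets of the slopes to zero. Conditions (A1)–(A6) are checked as in Subsection 5.2.

The score in direction $v$ is $(x^\top v)(y-\mu_x)/(1+a\mu_x)$, which is linear in $y$. For $v\ne0$, the ratio $\partial_v^2f/f$ is quadratic in $y$ on a set of covariates of positive probability. Hence (5) holds.

Take an interior $\theta_0$ with a zero slope. Choose $v$ with a nonzero entry at that slope and an intercept large enough that $x^\top v\ge0$ for all $x$. After scaling $v$ down, the score is at least $-1$. Then $\Upsilon=G+\partial_vF$ has $\gamma_*=2$ and $\gamma_0=1$, so $\kappa=2$ again.

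### 5.4. Other values of the exponent

For normal means with known variances, every nonzero score is linear and so unbounded below. The only tangent $\Upsilon$ is $G$, and $\kappa=1$. The criterion of Corollary 1 is then robustly consistent.

For a saturated multinomial family satisfying (A5), take $\Upsilon=F^{\theta_0+v}$ with a small $v\ne0$ normal to the adequate model. Then $\Omega_r=F^{\theta_0+rv}$, so $\kappa=\infty$ and no rule is robustly consistent.

Every integer above one also occurs. Let $f(y\mid\theta)\propto\exp(\theta_1y+\dots+\theta_py^p)$ on $[0,1]$, with candidates $\{0\}$ and $\Theta=[-1,1]^p$. Only $\theta_0=0$ matters. A tangent $\Upsilon\ne G$ has density $1+s$ for a nonconstant polynomial $s$, and $\gamma_0=1$. Let $m$ be the least integer with $\deg s^m>p$.

The uniform distance from $\log(1+rs)$ to the polynomials of degree at most $p$ has exact order $r^m$. Truncating the logarithmic series therefore gives $\gamma_*\ge m$. The series in the proof of Proposition 1(c) converges uniformly in this example, which gives $\gamma_*\le m$. The choice $s=2y-1$ maximizes $m$, so $\kappa=p+1$.

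## 6. Conclusion

We studied whether consistency of model selection can survive a fixed rate of contamination from an arbitrary outlier distribution. Under (A1)–(A5), a bounded main term with an AIC- or BIC-type penalty does not achieve this. It can be achieved exactly when no mixture line leaves the adequate model inside the candidates, and a penalty calibrated by the lack of fit then suffices. The cost on clean data is a resolution boundary of $n^{-1/(2\kappa)}$, which no rule can improve. Any loss in the exponent is caused by the finite-dimensional set of tangent outlier distributions. Against all others, DBBC can be repaired with no asymptotic change on clean data.

The results are asymptotic and concern finitely many candidates in a compact analytic family. The threshold $r_0$ can be small, and we have not studied how to scale $\lambda$ in finite samples.

## Supplemental material: Proofs

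The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $r$, or the number $T$ below.

### S1. Two lemmas

**Lemma S1.** *Under (A1), for all $\theta,\theta'\in\Theta$,*

$$c|\theta-\theta'|\le\|F^\theta-F^{\theta'}\|_w\le\|F^\theta-F^{\theta'}\|\le C|\theta-\theta'| .$$

*Under (A1) and (A3), $\sum_kD_{\alpha,\varphi}(f_k(\cdot\mid\theta);f_k(\cdot\mid\theta'))\ge c|\theta-\theta'|^2$.*

*Proof.* The upper bound follows from convexity and compactness of $\Theta$. Suppose that the first lower bound fails along a sequence. By injectivity we may assume that $\theta$ and $\theta'$ have a common limit and that $(\theta'-\theta)/|\theta'-\theta|\to v$. Then $\partial_vF=0$ at the limit, contrary to (A1).

For the second claim, fix $k$ and write $g=f_k(\cdot\mid\theta)$ and $f=f_k(\cdot\mid\theta')$. Put

$$I_1=\int f^{1+\alpha},\quad I_2=\int f^\alpha g,\quad I_3=\int g^{1+\alpha},\quad M=I_1^{\frac{\alpha}{1+\alpha}}I_3^{\frac1{1+\alpha}},\quad t_k=(I_3/I_1)^{\frac1{1+\alpha}} .$$

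By (A1) and (A3), these are positive Lipschitz functions on $\Theta^2$. Hölder's inequality gives $I_2\le M$. Convexity of $z\mapsto\Phi(\mathrm e^z)$ gives

$$D_{\alpha,\varphi}(g;f)\ge\tfrac{1+\alpha}\alpha\{\Phi(M)-\Phi(I_2)\}\ge c\,\tfrac{1+\alpha}\alpha\,t_k^\alpha(M-I_2)=c\,D_{\alpha,1}(g;t_kf).$$

The integrand of $D_{\alpha,1}(g;t_kf)$ is nonnegative and vanishes only where $g=t_kf$. When $g$ and $t_kf$ approach a common positive value, it is asymptotic to $\frac{1+\alpha}2g^{\alpha-1}(t_kf-g)^2$.

Suppose that the claim fails along a convergent sequence. Fatou's lemma gives $g=t_kf$ in the limit for each $k$. So $t_k\to1$, and $\theta$ and $\theta'$ have a common limit. Pass to a subsequence along which $(\theta'-\theta)/|\theta'-\theta|\to v$ and $(t_k-1)/|\theta'-\theta|\to\sigma_k$. Fatou's lemma now gives $\sigma_kf_k+\partial_vf_k=0$ almost everywhere. Integrating shows $\sigma_k=0$, so $\partial_vF=0$, contrary to (A1). ∎

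**Lemma S2.** *Assume (A1) and (A3). There is $\varepsilon_0>0$ with the following property. Let $T\ge1$ and $\tau=Tn^{-1/2}$, let $n$ be large, and let the data be generated from any tuple $\Omega$. With probability at least $1-C/T$, we have*

$$\Big|\Delta_n-n^{-1/2}-\min_{\theta\in\Theta_*}\|\Omega-F^\theta\|_w\Big|\le\tau\tag{S1}$$

*and, for all $\theta,\theta'\in\Theta$ with $\|\Omega-F^\theta\|+\tau\le\varepsilon_0$,*

$$\bar H(\hat G;\theta')-\bar H(\hat G;\theta)\ge c|\theta'-\theta|^2-C\big(\|\Omega-F^\theta\|+\tau\big)^2 .\tag{S2}$$

*The constants do not depend on $\Omega$. Inequality (S2) also holds with $\Omega$, $q_k$ and $0$ in place of $\hat G$, $n_k/n$ and $\tau$.*

*Proof.* Consider a uniformly bounded class of functions that is uniformly Lipschitz in a parameter ranging over a bounded subset of $\mathbb R^p$. The expected supremum of its centered sample means is at most $Cn^{-1/2}$, whatever the sampling distribution (van der Vaart 1998, Example 19.7 and Corollary 19.35). By (A3), this applies to $f_k^\alpha$ and $\nabla f_k^\alpha$. Also $\mathbf E\|\hat G-\Omega\|_w^2\le\sum_k1/n_k$. By Markov's inequality, all these deviations are at most $\tau$ with probability at least $1-C/T$. On this event, (S1) follows from the triangle inequality.

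Put $\varepsilon=\|\Omega-F^\theta\|+\tau$. The integrals of $f_k(\cdot\mid\theta')^\alpha$ and of its gradient under $\hat G_k$ differ from those under $F_k^\theta$ by at most $C\varepsilon$, uniformly in $\theta'$. If $\varepsilon_0$ is small, all arguments of $\Phi$ in (1) stay in a compact subset of $(0,\infty)$. Hence the function $\bar H(\hat G;\cdot)-\bar H(F^\theta;\cdot)$ has gradient bounded by $C\varepsilon$. By Lemma S1, the left side of (S2) is at least $c|\theta'-\theta|^2-C\varepsilon|\theta'-\theta|$, and (S2) follows. The same argument proves the last assertion. ∎

### S2. Proof of Proposition 1

We call a set or function *definable* if it is globally subanalytic. We use three published facts (van den Dries 1986; Miller 1994; van den Dries and Miller 1996, Sections 4 and 5).

- **(F1)** Compact subanalytic sets are definable, and so are the restrictions to them of functions analytic on a neighborhood. Minimizing such a function in some of its variables over a compact definable set gives a definable function. A minimizer can be chosen definably.
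- **(F2)** If $u$ is bounded and definable on $(0,1)$, then for some integer $N\ge1$ the function $u(t^N)$ equals a convergent power series for small $t>0$.
- **(F3)** Let $u(z,r)$ be definable. The leading exponents as $r\downarrow0$ of those functions $u(z,\cdot)$ that do not vanish for all small $r$ form a finite set.

*Existence of $\gamma_S$.* The map from measures to their distribution functions in $L^2(w)$ is bounded and linear. So $\|\Omega_r-F^\theta\|_w^2$ is analytic in $(r,\theta)$. By (F1), $e_S$ is definable and has a definable minimizer $\theta(r)$. Since $e_S(r)\le\|\Omega_r-G\|\le2Kr$, fact (F2) gives the first sentence of (a).

*Part (b).* We have $\|F^{\theta(r)}-G\|_w\le4Kr$. By Lemma S1, $h=\theta(r)-\theta_0$ satisfies $|h|\le Cr$. Taylor's formula gives

$$F^{\theta(r)}-\Omega_r=\partial_hF-r(\Upsilon-G)+\tfrac12\partial_h^2F+O(r^3).$$

Consequently, with $C$ independent of $\Upsilon$,

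$$e_S(r)\ge r\min_{Z\in\mathcal T}\|\Upsilon-G-Z\|_w-Cr^2 .\tag{S3}$$

If $\gamma_S>1$, it follows that $\Upsilon-G=\partial_vF$ for some $v$. Injectivity of the derivative then gives $h=rv+o(r)$, and so

$$F^{\theta(r)}-\Omega_r=\partial_{h-rv}F+\tfrac12r^2\partial_v^2F+o(r^2).\tag{S4}$$

If $\gamma_S>2$, the left side is $o(r^2)$ in $\|\cdot\|_w$. Hence $\partial_v^2F$ lies in the finite-dimensional space $\mathcal T$.

*Finiteness in (a).* By (b), only tangent $\Upsilon$ need be considered. Multiplying $v$ by a positive constant does not change the order of contact. It remains to apply (F3) to the definable function

$$(\theta_0,v,r)\mapsto\min_{\theta\in S}\|F^{\theta_0}+r\,\partial_vF^{\theta_0}-F^\theta\|_w^2,\qquad\theta_0\in S,\ |v|\le1,\ 0\le r\le1 .$$

*Part (c).* Let $\gamma_S<\infty$. By (F2), $\theta(t^N)$ is a convergent power series for some $N$. Therefore

$$Z(t)=\Omega_{t^N}-F^{\theta(t^N)}=\sum_{m\ge m_0}t^mZ_m,\qquad Z_{m_0}\ne0,$$

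with convergence in total variation. Since $\|Z_{m_0}\|_w>0$, both $\|Z(t)\|$ and $\|Z(t)\|_w$ have exact order $t^{m_0}$. Hence $m_0=N\gamma_S$, which proves the total variation bound.

If $\gamma_S>1$, then by (b) each $Z_m$ is a finite linear combination of partial derivatives of $F^\theta$ at $\theta_0$. In a given group, let $g$, $\omega$ and $f$ be the densities of $G$, $\Omega_{t^N}$ and $F^{\theta(t^N)}$. Write $\omega-f=A+R$, where $A$ collects the terms with $m<2m_0$. Then $\int|R|=O(t^{2m_0})$, and (A2) gives $\int A^2/g=O(t^{2m_0})$. For small $t$ we have $\omega\ge g/2$. Treating the cases $|A|\le|R|$ and $|A|>|R|$ separately, we obtain

$$(\sqrt\omega-\sqrt f)^2\le\min\Big\{|\omega-f|,\frac{(\omega-f)^2}{\omega}\Big\}\le2|R|+\frac{8A^2}{g}.\tag{S5}$$

Integration proves the Hellinger bound. ∎

### S3. Proof of Theorem 1

Let $H$ denote (1) with weights $q_k$, and put $W(r,\theta)=H(\Omega_r;\theta)$. By (A1) and (A3), $W$ is twice continuously differentiable near $(0,\theta_0)$. By Lemma S1, its $\theta$-gradient vanishes at that point and its $\theta$-Hessian $\mathcal J$ is positive definite.

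The vector $\nabla_\theta H(P;\theta_0)$ is a smooth function of finitely many integrals of bounded functions under $P$. Let $\mathcal L$ be its differential at $P=G$. It has the form $\mathcal L(Z)=\sum_k\int\psi_k\,dZ_k$ with bounded $\psi_k$. Uniformly for bounded $h$,

$$W(r,\theta_0+rh)-W(r,\theta_0)=r^2\big\{\tfrac12h^\top\mathcal Jh+h^\top\mathcal L(\Upsilon-G)\big\}+o(r^2).\tag{S6}$$

Near $\theta_0$, the adequate model is $\theta_0+V$ for a proper subspace $V$. Take a unit vector $v\perp V$, and set $u_k=v^\top\mathcal J^{-1}\psi_k$. Differentiating the identity $\nabla_{\theta'}H(F^\theta;\theta')|_{\theta'=\theta}=0$ gives $\mathcal L(\partial_vF)=-\mathcal Jv$. Hence $\sum_k\int u_k\,\partial_vf_k\,d\nu=-1$, and the $u_k$ are not all constant.

Under the hypothesis on $\Upsilon$, the minimizer $-\mathcal J^{-1}\mathcal L(\Upsilon-G)$ of the quadratic in (S6) is not in $V$. By the last assertion of Lemma S2, the minimizers of $W(r,\cdot)$ over $\Theta$ and over $\Theta_{j(\theta_0)}$ are within $O(r)$ of $\theta_0$. So, for every small $r>0$,

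$$\min_{\Theta_{j(\theta_0)}}W(r,\cdot)-\min_\Theta W(r,\cdot)\ge cr^2 .$$

For such an $r$, $\bar H(\hat G;\cdot)$ converges uniformly in probability to $W(r,\cdot)$. The penalties are $o_P(n)$, so the candidate $\Theta$ beats the adequate model with probability tending to one. ∎

### S4. Proofs of Theorem 2 and Corollary 1

*Theorem 2(i).* Fix the pair, and write $j_0=j(\theta_0)$, $\kappa_0=\kappa(\theta_0,\Upsilon)$ and $e(r)=e_{\Theta_*}(r)$. There are points $\theta(r)=\theta_0+O(r)$ in $\Theta_{j_0}$ such that, for small $r$,

$$\|\Omega_r-F^{\theta(r)}\|\le C\,e(r)^{1/\kappa_0}.\tag{S7}$$

Indeed, if $\gamma_0=\infty$ the left side can be made zero. Otherwise $\gamma_*<\infty$, and Proposition 1 shows that the left side is $O(r^{\gamma_0})$ while $e(r)^{1/\kappa_0}$ has exact order $r^{\gamma_0}$.

Fix $T$, work on the event of Lemma S2 with $\Omega=\Omega_r$, and put $\varepsilon=\|\Omega_r-F^{\theta(r)}\|+\tau$. Then

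$$\varepsilon\le Cr^{1/\kappa_0}+\tau,\qquad\Delta_n\le2Kr+2\tau .$$

Both can be made smaller than any prescribed constant for all $r\le r_0$. To do so, first choose $r_0$ independently of $T$, and then take $n$ large. Since $\bar H(\hat G;\hat\theta_{j_0})\le\bar H(\hat G;\theta(r))$, inequality (S2) yields

$$\frac{\mathrm{LFC}_j-\mathrm{LFC}_{j_0}}n\ge c\operatorname{dist}(\theta(r),\Theta_j)^2-C\varepsilon^2+(p_j-p_{j_0})\max\Big\{\frac{b_n}n,\lambda(\Delta_n)\Big\}.\tag{S8}$$

If $\theta_0\notin\Theta_j$, the first term is bounded away from zero for small $r_0$, while the others are as small as we wish. So (S8) is positive.

If $\theta_0\in\Theta_j$ and $j\ne j_0$, then $p_j>p_{j_0}$ by (A4). It suffices to make $\varepsilon^2/\lambda(\Delta_n)$ smaller than a fixed constant. We may assume $\Delta_n\le1$. There are two cases.

- Suppose $e(r)\ge2\tau$. Then (S1) gives $\Delta_n\ge e(r)/2\ge\tau$, and (S7) gives $\varepsilon\le C\Delta_n^{1/\kappa_0}$. The ratio is at most $C\Delta_n^{2/\kappa_0}/\lambda(\Delta_n)$. This is small enough once $\Delta_n$ is below a constant independent of $T$.
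- Suppose $e(r)<2\tau$. Then $n^{-1/2}\le\Delta_n\le4\tau$ and $\tau\le T\Delta_n$, so $\varepsilon\le CT\Delta_n^{1/\kappa_0}$. The ratio is at most $CT^2\sup_{0<t\le4\tau}t^{2/\kappa_0}/\lambda(t)$, which tends to zero as $n\to\infty$.

Thus there is an $r_0$, independent of $T$, such that

$$\limsup_{n\to\infty}\ \sup_{r\le r_0}\mathbf P_{\Omega_r}\{\hat\jmath\ne j_0\}\le C/T .$$

Letting $T\to\infty$ proves (4).

*Theorem 2(ii).* Suppose that (b) fails at $(\theta_0,\Upsilon)$. For each small $r>0$, we have $\Omega_r=F^\theta$ for some $\theta\in\Theta_*$ with $j(\theta)\ne j(\theta_0)$. A robustly consistent rule would select each of these two indices with probability tending to one under the same distribution. So (a) implies (b).

A pair violates (b) exactly when $\gamma_*=\infty$ and $\gamma_0<\infty$. As only finitely many orders occur, (b) implies (c). Part (i) shows that (c) implies (d), and (d) implies (a). ∎

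*Corollary 1.* Under $F^{\theta_0}$, (S1) gives $n^{-1/2}\le\Delta_n=O_P(n^{-1/2})$. Hence $n\lambda(\Delta_n)=O_P(\sqrt{\log n})$, and LFC equals DBBC with probability tending to one.

If $\Upsilon-G$ is at distance at least $\eta$ from $\mathcal T$, then (S3) gives $e(r)\ge\eta r/2$ for $r\le c\eta$. So (S7) holds with $\theta(r)=\theta_0$, $\kappa_0=1$ and $C=4K/\eta$. The rest of the proof of Theorem 2(i) uses no other property of $\Upsilon$. ∎

### S5. Proof of Theorem 3

*Part (i).* Put $a_n=n^{1/(2\kappa)}\delta_n$ and

$$\lambda(t)=t^{2/\kappa}\min\Big\{\log(\mathrm e+1/t),\ \inf_{m\ge t^{-2}}a_m\Big\}.$$

Then $\lambda(t)\to0$ and $\lambda(t)/t^{2/\kappa}\to\infty$. By Theorem 2(i), LFC is robustly consistent.

Let the data come from $F^\theta$ with $\theta\in\Theta_*$. On the event of Lemma S2 we have $n^{-1/2}\le\Delta_n\le2\tau$, and hence

$$\lambda(\Delta_n)\le4T^2n^{-1/\kappa}a_n=4T^2\delta_n^2/a_n .$$

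Comparing the selected candidate with one that contains $\theta$ gives $\bar H(\hat G;\hat\theta_{\hat\jmath})-\bar H(\hat G;\theta)\le C\lambda(\Delta_n)$. By (S2),

$$|\hat\theta_{\hat\jmath}-\theta|^2\le CT^2\big(n^{-1}+\delta_n^2/a_n\big)=o(\delta_n^2),$$

uniformly in $\theta$. Since $T$ is arbitrary, the rule has resolution $\delta_n$.

*Part (ii).* Suppose that $\delta_n\le Mn^{-1/(2\kappa)}$ along a subsequence, for a constant $M$.

First let $\kappa>1$. Choose a pair attaining $\kappa$, so that $1\le\gamma_0<\gamma_*<\infty$, and put $j_0=j(\theta_0)$. Take $\theta(r)\in\Theta_*$ from Proposition 1(c). By Lemma S1 and the triangle inequality, for small $r$,

$$\operatorname{dist}(\theta(r),\Theta_{j_0})\ge c\{e_{\Theta_{j_0}}(r)-e_{\Theta_*}(r)\}\ge c\,r^{\gamma_0}.$$

Put $r_n=(Tn^{-1/2})^{1/\gamma_*}$. For a large fixed $T$, we obtain along the subsequence

$$\operatorname{dist}(\theta(r_n),\Theta_{j_0})\ge c\,T^{1/\kappa}n^{-1/(2\kappa)}>\delta_n .$$

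We finish with Le Cam's two-point argument. Let $\mathbf P_n$ and $\mathbf P_n'$ be the laws of the whole sample under $\Omega_{r_n}$ and $F^{\theta(r_n)}$, and let $E=\{\hat\jmath=j_0\}$. Robust consistency gives $\mathbf P_n(E)\to1$, and the resolution property gives $\mathbf P_n'(E)\to0$. The Hellinger affinity of the two laws is at most $\mathbf P_n'(E)^{1/2}+\mathbf P_n(E^c)^{1/2}$, so it tends to zero.

On the other hand, Proposition 1(c) bounds the squared Hellinger distance per observation by $CT^2/n$. The affinity is therefore at least $(1-CT^2/n)^n$, which has a positive limit. This is a contradiction.

If $\kappa=1$, take $\theta_0$ from (A5) and a unit vector $v$ normal to its adequate model. Compare $F^{\theta_0}$ with $F^{\theta_0+\tau v}$, where $\tau=Tn^{-1/2}$ and $T>M$. Inequality (S5), with $\omega=g$ and $A=-\tau\,\partial_vf$, bounds the squared Hellinger distance by $CT^2/n$. The same contradiction follows. ∎

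### S6. Proof of Theorem 4

Suppose that such an estimator exists. Take an interior point $\theta_0$ and a unit vector $v$. For some $\rho>0$, the points $\theta_0+tv$ with $|t|\le\rho$ lie in $\Theta$, and their densities are $\sum_mt^mz_m$ with $\sum_m\rho^m\|z_m\|<\infty$.

Let $\xi_k$ be the probability density proportional to $\sum_m\rho^m|z_{m,k}|$. Take the closed linear span of $\xi=(\xi_k)_k$ and the $z_m$ in the norm $\max_k\operatorname{ess\,sup}|z_k|/\xi_k$. Let $X$ be its closed affine subspace on which every component integrates to one. This is a complete separable metric space. It contains $F^{\theta_0+tv}$ for $|t|<\rho$, and its open unit ball $\mathcal B$ around $\xi$ consists of tuples of probability densities.

Let $U_t$ be the set of probability tuples in $X$ under which $\tilde\theta_n\to\theta_0+tv$ in probability. These sets are disjoint. They are Borel, because the probability of any event is continuous in the tuple.

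For each $\Upsilon\in\mathcal B$ there is an integer $m$ with $(1-1/m)F^{\theta_0+tv}+\Upsilon/m\in U_t$. For each $m$, this expression defines a homeomorphism of $X$. By Baire's theorem, $U_t$ is not meager. Being Borel, it is comeager in some ball from a fixed countable base. Two disjoint sets cannot be comeager in the same ball, and there are uncountably many $t$. This is a contradiction. ∎

### S7. Proof of Theorem 5

Every tangent $\Upsilon$ has covariate marginal $Q$. Restricting contamination to the responses therefore changes neither $\kappa$ nor the impossibility arguments, which hold even when $Q$ is known. The positive results use the data only through Lemma S2, so it suffices to check that lemma for the modified criterion.

The main term changes by $\int A(x,\theta)\,d(\hat Q-Q)(x)$, where $A(x,\theta)=\int f(y\mid x,\theta)^{1+\alpha}d\nu(y)$. By (A3) and (A6), $\nabla A$ is bounded and Lipschitz in $\theta$. The maximal inequality used in Lemma S2 shows that the gradient of this change is uniformly at most $\tau$ with probability at least $1-C/T$. This is absorbed in (S2).

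The statistic $\Delta_n$ changes by at most $\sup_\theta\|(\hat Q-Q)\otimes F^\theta_x\|_w$. For each $z=(z_1,z_2)$, the functions $x\mapsto\mathbf 1\{x\le z_1\}F_x^\theta((-\infty,z_2])$ are bounded and Lipschitz in $\theta$, uniformly in $z$. The supremum over $\theta$ of their absolute centered sample means has expectation at most $Cn^{-1/2}$. By the Efron–Stein inequality, its variance is at most $C/n$. Integrating over $z$ against $w$ shows that the change in $\Delta_n$ has second moment at most $C/n$. So (S1) also holds with probability at least $1-C/T$. ∎

## References

Akaike, H. 1974. A new look at the statistical model identification. *IEEE Transactions on Automatic Control* 19 (6):716–23.

Amari, S., and H. Nagaoka. 2000. *Methods of information geometry*. AMS and Oxford University Press.

Baraud, Y., and L. Birgé. 2018. Rho-estimators revisited: General theory and applications. *The Annals of Statistics* 46 (6B):3767–804.

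Basu, A., I. R. Harris, N. L. Hjort, and M. C. Jones. 1998. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85 (3):549–59.

Chen, M., C. Gao, and Z. Ren. 2016. A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics* 10 (2):3752–74.

Dembo, A., and Y. Peres. 1994. A topological criterion for hypothesis testing. *The Annals of Statistics* 22 (1):106–17.

Eguchi, S., and H. Masuda. 2026. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.

Fujisawa, H., and S. Eguchi. 2008. Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis* 99 (9):2053–81.

Huber, P. J. 1964. Robust estimation of a location parameter. *The Annals of Mathematical Statistics* 35 (1):73–101.

Jones, M. C., N. L. Hjort, I. R. Harris, and A. Basu. 2001. A comparison of related density-based minimum divergence estimators. *Biometrika* 88 (3):865–73.

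Klooster, J., and B. Nielsen. 2025. On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Kurata, S. 2022. On robustness of model selection criteria based on divergence measures: Generalizations of BHHJ divergence-based method and comparison. *Communications in Statistics - Theory and Methods*. doi:10.1080/03610926.2022.2155788.

Kurata, S., and E. Hamada. 2020. On the consistency and the robustness in model selection criteria. *Communications in Statistics - Theory and Methods* 49 (21):5175–95.

Lebreton, J.-D., K. P. Burnham, J. Clobert, and D. R. Anderson. 1992. Modeling survival and testing biological hypotheses using marked animals: A unified approach with case studies. *Ecological Monographs* 62 (1):67–118.

Li, J., and J. H. Huggins. 2024. Structurally aware robust model selection for mixtures. arXiv:2403.00687.

Li, J., N. Nguyen, M. Lai, I. C. Paschalidis, and J. H. Huggins. 2026. Robust model selection for discovery of latent mechanistic processes. arXiv:2602.22062.

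Luo, Y., and C. Gao. 2024. Adaptive robust confidence intervals. arXiv:2410.22647.

Mattheou, K., S. Lee, and A. Karagrigoriou. 2009. A model selection criterion based on the BHHJ measure of divergence. *Journal of Statistical Planning and Inference* 139 (2):228–35.

Miller, C. 1994. Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 68 (1):79–94.

Miller, J. W., and D. B. Dunson. 2019. Robust Bayesian inference via coarsening. *Journal of the American Statistical Association* 114 (527):1113–25.

Schwarz, G. 1978. Estimating the dimension of a model. *The Annals of Statistics* 6 (2):461–4.

van den Dries, L. 1986. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society* 15 (2):189–93.

van den Dries, L., and C. Miller. 1996. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84 (2):497–540.

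van der Vaart, A. W. 1998. *Asymptotic statistics*. Cambridge University Press.
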